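# How Identical Must Deception Attack Weights Be? A Sharp Sensor–Actuator Trade-off for Resilient Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus schemes often assume that one slowly varying attack weight multiplies the outputs of all agents. This paper determines how far the weights may differ. We consider $N\ge2$ agents on a strongly connected digraph, each a chain of $n\ge2$ integrators with triangular uncertainty of linear growth. Only outputs are measured. The agents share a clock and know bounds on the attack, the uncertainty and the initial states. The weights keep their signs but may vary at any rate. Each sensor weight deviates from a common factor by a relative amount at most $\varepsilon$, and each actuator weight has modulus in $[\mu,1]$.

When $\Gamma=\varepsilon/\mu^{n-1}$ is small, the best relative consensus error at a nonzero output level is of order $\Gamma$, with constants depending on $n$, $N$ and the range of the common factor. A distributed controller attains this order, and no deterministic causal controller improves on it. When $n\ge3$ and $\Gamma$ is large, no such controller can even keep the states bounded.

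## I. Introduction

Distributed consensus of multiagent systems (MASs) depends on channels that an adversary can corrupt. A multiplicative deception attack rescales measurements and commands by unknown time-varying weights. The two corruptions reinforce each other. An uncertain actuator calls for fast correction from measurements, and fast correction amplifies sensor errors.

Gao, Huang and Wang [2] studied leaderless consensus when all agents suffer the same weights. Yu, Wang and Yan [1] let the state and actuator weights differ among second-order agents. They keep one common output weight with a bounded derivative, and their agents exchange only reference states.

For a single plant with known input gain, output feedback tolerates a non-differentiable sensor gain [3]–[5], including one of large range. Arbitrarily time-varying input coefficients are handled in [6], where the states of the controlled chain are measured exactly. For a constant unknown gain, periodic control can greatly enlarge the gain margin [7].

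These results leave a natural question about the model of [1]: *how nearly identical must the output weights be, and what do the agents gain from their being so?* Under the assumptions of Section II (linear growth, known bounds, constant signs and a common clock), the contributions are as follows.

1. A distributed output-feedback controller achieves relative consensus error of order $\Gamma=\varepsilon/\mu^{n-1}$ when $\Gamma$ is small, and any prescribed positive error when $\varepsilon=0$ (Theorem 1). The common factor needs no rate bound, and its range affects only the constants.
2. This order is optimal among all deterministic causal controllers, including centralized ones (Theorem 2).
3. For $n\ge3$, boundedness itself is lost once $\Gamma$ exceeds a constant (Theorem 3). For small $\mu$, the common factor alone defeats an agent that uses only its own output. Thus two agents can together withstand attacks that neither withstands alone.

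To our knowledge, neither the sharp law nor this benefit of cooperation has appeared before. The results do not contain those of [1], which permits faster-growing nonlinearities and unknown bounds but measures every state.

Several ideas are borrowed. Dividing by a reference signal to remove a common gain is the pilot principle of communications [9]. Maneuvering to obtain observability from a ratio is familiar from bearings-only tracking [10]. High-gain differentiation and domination by time scaling are standard [11], [12]. Lower bounds against all feedback laws, obtained from indistinguishable trajectories, are in the spirit of [8].

Section II formulates the problem. Section III presents the controller, its analysis and the lower bounds. Section IV gives an example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the maximum norm, $d=n-1$, and $\mathbf e=(0,\dots,0,1)\in\mathbb R^n$. For a scalar function $y$, write $J_hy=(y,h\dot y,\dots,h^dy^{(d)})$. Estimates between polynomials are coefficientwise.

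## II. Problem Formulation

### A. System Model

For $i=1,\dots,N$, with $N,n\ge2$, agent $i$ obeys

$$
\begin{aligned}
\dot x_{i,j}&=x_{i,j+1}+f_{i,j}(t,x_i),\quad j<n,\\
\dot x_{i,n}&=\check u_i+f_{i,n}(t,x_i),\qquad y_i=x_{i,1}.
\end{aligned}\tag{1}
$$

The unknown functions $f_{i,j}$ contain the nonlinearities and disturbances. They are measurable in $t$ and locally Lipschitz in $x_i$, locally uniformly in $t$.

### B. Network Topology

The communication digraph is strongly connected. We number the agents so that each $i\ge2$ has an in-neighbor $p(i)<i$, and we fix an in-neighbor $p(1)\ne1$ of agent 1. We call $p(i)$ the *pilot* of $i$. The agents share a clock. As in [1], the links between agents are not attacked.

### C. Attack Behavior

The measured output and the applied input are

$$
\check y_i=\varrho_o(t)\,(1+\delta_i(t))\,y_i,\qquad \check u_i=\varrho_{ai}(t)\,u_i.\tag{2}
$$

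No other state is measured. Identical output weights correspond to $\delta_i\equiv0$.

### D. Control Objective

**Assumption 1.** For known $\theta,R>0$, we have $|f_{i,j}|\le\theta(1+|x_{i,1}|+\dots+|x_{i,j}|)$ and $\|x_i(0)\|\le R$.

**Assumption 2.** The weights are measurable, and $\varrho_o$ and each $\varrho_{ai}$ have constant unknown signs. For known $\kappa\ge1$, $\mu\in(0,1]$ and $\varepsilon\in[0,1/2]$, and for all $t$,

$$
\kappa^{-1}\le|\varrho_o|\le\kappa,\qquad \mu\le|\varrho_{ai}|\le1,\qquad |\delta_i|\le\varepsilon .
$$

A *controller* is a deterministic causal rule that produces locally integrable inputs from the measured outputs and gives unique closed-loop solutions. Fix a level $s>0$. A controller *achieves accuracy* $\Delta$ if, whenever Assumptions 1 and 2 hold:

- the states exist and are bounded on $[0,\infty)$;
- for all sufficiently large $t$ and all $i,j$,

$$
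\frac{s}{2\kappa}\le|y_i|\le2\kappa s,\qquad |y_i-y_j|\le\Delta|y_i|.\tag{3}
$$

Throughout, $\Gamma=\varepsilon/\mu^{d}$.

**Remark 1.** The first condition in (3) excludes the trivial agreement at zero. Since $|y_i-y_j|\le2\kappa s\Delta$, a small $s$ also gives an arbitrarily small absolute error, which is the type of objective in [1].

## III. Design of Distributed Resilient Controllers

We first design for the *ideal system*

$$
y_i^{(n)}=\varrho_{ai}u_i,\qquad \varrho_o,\varrho_{ai}>0,\tag{4}
$$

and then transfer the design to (1). An agent *rests* when its input is zero, so that its output is a polynomial of degree at most $d$. At most one agent acts at a time. In Subsections A–C, constants in $O(\cdot)$ depend only on $n$ and $N$.

### A. Ratio-Based Maneuvers

A maneuver $\mathsf M(i,h,\beta)$, with $h\le1$ and $\beta\in\mathbb R$, occupies an interval $[t_0,t_0+h]$ during which the pilot $p=p(i)$ rests. Put

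$$
z=y_i/y_p-1,\qquad \check z=\check y_i/\check y_p-1 .
$$

The common factor cancels, and $|\check z-z|\le4\varepsilon(1+|z|)$.

Rescale the interval to $[0,1]$. In this local time, define

$$
r(t)=\beta(t-1)^d/d!,\qquad S=(\partial_t+\lambda)^d(z-r),\qquad \nu=\mu/(30\kappa^2).
$$

Let $\hat S$ be $S$ with each $z^{(k)}$ replaced by the $k$th backward difference quotient of $\check z$ with step $\tau=\nu/K^2$. Here $\lambda,K\ge1$ are design parameters. Agent $i$ applies

$$
u_i=\frac{\check y_p(t_0)}{5\kappa h^n}\,v,\qquad
v=\begin{cases}0,&t<1/2,\\-(K/\nu)\hat S,&t\ge1/2.\end{cases}\tag{5}
$$

The pilot is *flat* if $y_p>0$ and $h^k|y_p^{(k)}|\le y_p$ for $1\le k\le d$ throughout the maneuver. By Leibniz's rule, $\|J_hz\|$ and $\|J_h(y_i-y_p)\|/y_p$ then agree up to factors depending only on $n$.

**Lemma 1.** For each $\gamma\in(0,1)$ there are $\lambda,K,C_\gamma\ge1$, depending only on $n,\kappa,\gamma$, with the following property. If the pilot is flat and $\Gamma\le1/C_\gamma$, then, with $Z=\|J_hz(t_0)\|+|\beta|$,

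$$
\sup\|J_hz\|\le C_\gamma(Z+\Gamma),\qquad
\|J_hz(t_0+h)-\beta\mathbf e\|\le\gamma Z+C_\gamma\Gamma .\tag{6}
$$

*Proof:* Work in local time and write $J=J_1$. Flatness implies that $y_p$ changes by at most a factor $e$. Differentiating $y_i-y_p=zy_p$ therefore gives

$$
z^{(n)}=b(t)v+\phi,\qquad b\in[\nu,1],\qquad |\phi|\le2^n\|Jz\|.
$$

The closed loop is an affine delay equation with bounded coefficients. Hence $M=|\beta|+\sup_{[0,1]}\|Jz\|$ and $E=\sup_{[1/2,1]}|\hat S-S|$ are finite. Below, $C_\lambda$ denotes constants depending only on $n,\kappa,\lambda$.

We have $\sup|v|\le(K/\nu)(C_\lambda M+E)$. A $k$th difference quotient of $z$ equals $z^{(k)}$ at a point within distance $k\tau$. Thus

$$
\begin{aligned}
E&\le C_\lambda\big[\tau(M+\sup|v|)+\tau^{-d}\varepsilon(1+M)\big]\\
&\le C_\lambda\big[(M+E)/K+K^{2d}\Gamma(1+M)\big].
\end{aligned}
$$

For large $K$ and $\Gamma\le K^{-2d-1}$, this gives $E\le C_\lambda W$, where $W=M/K+K^{2d}\Gamma$.

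On $[0,1/2]$, Gronwall's inequality gives $\|Jz\|=O(Z)$. On $[1/2,1]$ we have $\dot S=-g\hat S+\psi$, with $g=bK/\nu\ge K$ and $|\psi|\le C_\lambda M$. Variation of constants yields

$$
|S(t)|\le C_\lambda\big(e^{-K(t-1/2)}Z+W\big).
$$

Solving $(\partial_t+\lambda)^d(z-r)=S$ from time $1/2$, and using $Z\le M$, we obtain

$$
\|J(z-r)(t)\|\le O\big(\lambda^{2d}e^{-\lambda(t-1/2)}Z\big)+C_\lambda\big(e^{-K(t-1/2)}Z+W\big).\tag{7}
$$

For large $K$, (7) implies $M\le C_\lambda(Z+K^{2d}\Gamma)$. Finally, $Jr(1)=\beta\mathbf e$. Evaluating (7) at $t=1$, and choosing first $\lambda$ and then $K$ large, proves (6). ∎

A *sweep* of scale $h$ over agents $2,\dots,l$ is the sequence $\mathsf M(2,h,0),\dots,\mathsf M(l,h,0)$. Unless stated otherwise, $l=N$. Let $D_h=\max_{i\le l}\|J_h(y_i-y_1)\|$.

**Lemma 2.** Suppose $\|J_1(y_1-1)\|\le1/4$ during a sweep, and $\|J_h(y_i-y_1)\|\le1$ at its start for all $i<l$. Let $\gamma$ and $C_\gamma\Gamma$ be sufficiently small, depending only on $n,N$. Then the initial value $D_h$ and final value $D_h^+$ satisfy

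$$
D_h^+\le2^{-n}D_h+O(C_\gamma\Gamma).\tag{8}
$$

Throughout the sweep, $|y_i-y_1|=O(C_\gamma D_h+C_\gamma^2\Gamma)$ for $i\le l$.

*Proof:* For a polynomial of degree at most $d$, the norm of $J_h$ changes by a factor $O(1)$ over a sweep. Let $P_i$ be the polynomial followed by agent $i$ after its maneuver. Let $E_i$ be the maximum of $\|J_h(P_i-y_1)\|$ over the sweep, with $E_1=0$. Let $B_i$ be the initial value of $\max_{j\le i}\|J_h(y_j-y_1)\|$.

If $E_{p(i)}\le1/4$, the pilot of $i$ is flat, and Lemma 1 gives

$$
E_i\le E_{p(i)}+O\big(\gamma(B_i+E_{p(i)})+C_\gamma\Gamma\big).
$$

By induction, $E_i=O(\gamma B_i+C_\gamma\Gamma)$. This is at most $1/4$ for $i<l$, so the induction continues up to $l$ and proves (8). The last assertion follows from the first estimate in (6). ∎

### B. Distributed Resilient Controllers

Sweeps remove disagreement, but they cannot detect motion shared by all agents. Agent 1 detects and cancels that motion in a repeated cycle of length $3+2Nn$. The parameters are a small $\alpha>0$, $\gamma=\alpha^2$, a small negative integer power $h$ of 2, and $\sigma=h^d$. Time is counted from the start of the cycle.

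*Step 1 (probe).* Agent 1 performs $\mathsf M(1,1,\sigma)$ on $[0,1]$. This makes $y_1-y_{p(1)}$ nearly proportional to the known signal $(t-1)^d$.

*Step 2 (identify).* All agents rest on $[1,2]$. Agent 1 computes the polynomial $\tilde q$ of degree at most $d$ with $\tilde q(1)=1$ and

$$
\tilde q(t)=\frac{\sigma(t-1)^d}{d!\,\check z(t)}\quad\text{at } t=1+\frac ld,\ \ l=1,\dots,d.\tag{9}
$$

It sets $\hat q=\tilde q/\tilde q(0)$ and performs $\mathsf M(1,1,0)$ on $[2,3]$.

*Step 3 (correct).* Let $t_l=3+2Nl$ for $l=0,\dots,d$. The polynomials $(t-t_l)^d$ form a basis, so there are unique $k_l$ with

$$
\hat q(t)+\sum_{l=0}^d k_l\frac{(t-t_l)^d}{d!}\equiv1\pm\alpha .\tag{10}
$$

The plus sign is used if $\check y_1(0)<s$, and the minus sign otherwise. At each $t_l$, agent 1 performs $\mathsf M(1,h,\sigma k_l)$. Sweeps of scales $h,2h,4h,\dots,1$ follow. Together these take at most $2N$ time units, and all agents rest for the remainder.

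Table I gives the complete controller for (1). Its remaining parameters are fixed in the proof of Theorem 1.

**TABLE I. Resilient control design**

| Stage | Action |
|---|---|
| Sign test | Every agent applies a large positive constant input for a short time and records $\varsigma_i=\operatorname{sign}\check y_i$. All its later inputs are multiplied by $\varsigma_i$. |
| Lift | Every agent applies a second such pulse. |
| Rescaling | From now on, time is measured in units of $T_0$, and inputs from (5) are multiplied by $T_0^{-n}$. |
| Joining | For $l=2,\dots,N$ in turn, the sweep of scale 1 over agents $2,\dots,l$ is repeated $m_0$ times. |
| Operation | Steps 1–3 are repeated forever. |

### C. Stability Analysis

**Theorem 1.** There are $c_1,C_1>0$, depending only on $n,N,\kappa$, with the following property. Under Assumptions 1 and 2, for every $s>0$ and every $\Delta>0$ satisfying

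$$
C_1\,\varepsilon/\mu^{n-1}\le\Delta\le c_1,
$$

the controller in Table I, with suitable parameters, achieves accuracy $\Delta$. The states, the inputs and the settling time are bounded uniformly over all admissible plants and attacks. Agent $i$ uses only the measurements $\check y_i$ and $\check y_{p(i)}$.

*Proof:* *1) One ideal cycle.* Call a state *good at level* $Y$ if

$$
y_1=Y>0,\qquad \|J_1(y_1-Y)\|\le\alpha Y,\qquad D_1\le\sigma Y.\tag{11}
$$

Start a cycle of (4) from a good state. Once the sign in (10) is fixed, the control law commutes with positive rescaling of the outputs, so we may take $Y=1$.

The constant $\alpha$ will be small, depending only on $n,N$. We write $o(1)$ for quantities that tend to zero as $\sigma\to0$ and $\Gamma/\sigma\to0$, with $n,N,\kappa,\alpha$ fixed. This convergence is uniform in $\mu$, the weights and the good state.

Let $q$ be the initial Taylor polynomial of $y_1$, and let $p=p(1)$. Then $q=1+O(\alpha)$, and every other agent follows $q+O(\sigma)$ on $[0,3]$. In particular, $p$ is flat there. By (6),

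$$
J_1z(1)=\sigma\big(\mathbf e+O(\gamma)+o(1)\big).
$$

On $[1,2]$, the difference $y_1-y_p$ is a polynomial, so Leibniz's rule gives

$$
y_1(t)-y_p(t)=\sigma y_p(1)\big[(t-1)^d/d!+O(\gamma)+o(1)\big].
$$

Also $\check z=z+o(\sigma)$. The values in (9) are therefore well defined and equal $y_p(t)/y_p(1)+O(\gamma)+o(1)$. Interpolation yields

$$
\hat q=q+O(\alpha^2)+o(1),\qquad k_l=O(\alpha).\tag{12}
$$

At time 3, agent 1 again follows $q+O(\sigma)$, and $D_1=O(\sigma)$.

Suppose that at $t_l$ agent 1 follows a polynomial $1+O(\alpha)$ and $D_1=O(\sigma)$. After its maneuver, (6) gives

$$
J_h(y_1-y_p)=\sigma\big(y_pk_l\mathbf e+O(\gamma)+o(1)\big).
$$

Since $\sigma=h^d$, $h=o(1)$ and $y_p=1+O(\alpha)$, the polynomial of agent 1 has changed by

$$
k_l(t-t_l)^d/d!+O(\alpha^2)+o(1).\tag{13}
$$

At this moment $D_h=O(\sigma)$. Doubling the scale multiplies $D$ by at most $2^d$. By (8), a sweep followed by a doubling therefore maps $D$ to at most $D/2+o(\sigma)$. After the last sweep,

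$$
D_1=O(h\sigma)+o(\sigma)=o(\sigma).
$$

This closes the induction on $l$.

By (10), (12) and (13), agent 1 ends the cycle on the polynomial $1\pm\alpha+O(\alpha^2)+o(1)$. Fix $\alpha\le0.1$ small, and then require $\sigma$ and $\Gamma/\sigma$ to be small. Restoring $Y$, we obtain two conclusions.

- (a) The final state satisfies (11) with $\alpha/2$ and $\sigma/2$ in place of $\alpha$ and $\sigma$, at a level $Y^+$ with $|Y^+/Y-(1\pm\alpha)|\le\alpha/4$.
- (b) Throughout the cycle, $|y_i/Y-1|\le0.1$ and $|y_i-y_j|\le C'\sigma Y$, where $C'$ depends only on $n,N,\kappa$.

Take the largest permitted $\sigma$ with $3C'\sigma\le\Delta$. For small $c_1$ and large $C_1$, both smallness requirements hold, and $\varepsilon\le0.05$.

*2) Start-up.* Apply to (1) a pulse of height $U$ and duration $t_*$, from a state with a known bound. Use the time $t/t_*$ and the variables $t_*^{j-1}x_{i,j}/(Ut_*^n)$. As $t_*\to0$ and $Ut_*^n\to\infty$, the effects of the initial state and of $f_{i,j}$ vanish uniformly. The remaining response at time 1 has the sign of the applied input and modulus at least $\mu/n!$.

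A suitable first pulse therefore gives $\varsigma_i=\operatorname{sign}(\varrho_o\varrho_{ai})$. After replacing every $x_i$ by $\operatorname{sign}(\varrho_o)x_i$, we may regard all weights as positive. A suitable second pulse gives $y_i\ge1$ and $\|x_i\|\le M_0$ for a known $M_0$.

Next consider the joining stage for (4), started from constant outputs in $[1,M_0]$. Agent 1 stays at its level $Y$. Apply Lemma 2 after dividing by $Y$, noting that it puts no size restriction on agent $l$. By induction on $l$, a sufficiently large $m_0$ brings and keeps the joined agents within $D_1\le\sigma Y/2$ at the ends of the sweeps. The stage thus ends in a good state with a margin.

*3) The actual system.* In the rescaled time, the variables $X_{i,j}=T_0^{j-1}x_{i,j}$ satisfy the state equations of (4), with perturbations bounded by $T_0\theta(1+n\|X_i\|)$ for $T_0\le1$. We read (11) with $X_i$ in place of $J_1y_i$. The initial rescaled state is within $T_0M_0$ of one with constant outputs in $[1,M_0]$.

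All parameters except $T_0$ are now fixed. Let $I\subset(0,\infty)$ be a compact interval containing $[1/2,2M_0]$ and $I_0=[s/(1.5\kappa),1.5\kappa s]$. Consider the ideal joining stage, and any ideal cycle from a good state with level in $I$. Along these, every denominator in the control law is bounded away from zero. Near these trajectories, the inputs are therefore uniformly Lipschitz in the output history. The only discontinuous decision is the sign in (10), and it is made at the start of a cycle.

Compare each actual cycle with the ideal cycle having the same initial state and weights. By Gronwall's inequality, their distance tends to zero uniformly as $T_0\to0$. The same holds for the joining stage. For small $T_0$, the margins in (a) and (b) then show that every cycle ends in a good state and satisfies

$$
|Y^+/Y-(1\pm\alpha)|\le\alpha/2,\qquad |y_i/Y-1|\le0.2,\qquad |y_i-y_j|\le2C'\sigma Y.
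$$

The sign in (10) is plus when $Y<s/(1.1\kappa)$ and minus when $Y>1.1\kappa s$. Hence the level stays in $I$, enters $I_0$ after a uniformly bounded number of cycles, and remains there. This proves (3). The bounds on states and inputs follow from (5), (6) and the same comparison. ∎

**Remark 2.** Theorem 1 establishes what is achievable. The gains are large and $T_0$ is small, so the inner states and inputs, although bounded, can be large.

### D. A Further Discussion of Fundamental Limits

Both lower bounds rest on a *replay argument*. Take a closed-loop run with $\delta_i=0$ on an interval. Keep all inputs as functions of time, and change $\varrho_{ai}$ or the disturbance so that $y_i$ becomes $y_i+\xi$. Suppose that

$$
|\xi|\le\varepsilon|y_i|/2 .\tag{14}
$$

Define $1+\delta_i=y_i/(y_i+\xi)$, with $\delta_i=0$ where $y_i=0$. This weight is admissible and reproduces the original measurements. By causality and uniqueness, the altered trajectory is itself a closed-loop run.

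**Theorem 2.** There is $c_2>0$, depending only on $n,\kappa$, such that every controller that achieves accuracy $\Delta$, even a centralized one, satisfies

$$
\Delta\ge c_2\,\varepsilon/\mu^{n-1}.
$$

*Proof:* Assume $\varepsilon>0$. Take $\varrho_o=1$, zero initial states and positive actuator weights. Let all $f_{i,j}$ vanish except $f_{1,n}=\pi(t)$, where $|\pi|\le\theta$. A *history* is a choice of $\pi$ and the weights on some interval $[0,t_0)$.

Some history has the property that all its continuations satisfy (3) for every $t\ge t_0$. Otherwise, successive extensions would produce one attack violating (3) at arbitrarily large times. Fix such a history, and put $w=y_1-y_2$.

First continue with $\pi=0$ and $\delta_i=0$. Replay this run with $\pi=\theta$, so that $\xi=\theta(t-t_0)^n/n!$, until $\xi$ first equals $\varepsilon|y_1|/2$. Both runs satisfy (3) at that time, which gives $\Delta\ge\varepsilon/5$. This proves the theorem for $\mu\ge1/20$. Moreover, $w^{(d)}\ne0$ at that time in at least one of the two runs.

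Now let $\mu<1/20$, and consider any continuation at a time when $|w^{(d)}|=a>0$. Proceed with $\pi=0$, $\delta_i=0$ and $\varrho_{ai}=\mu$ until $|w^{(d)}|$ first equals $a/2$ or $2a$. Since $|w|\le2\kappa s\Delta$, a $d$th finite difference shows that this happens after a time $\tau$ with

$$
a\tau^d\le4(2d)^d\kappa s\Delta .\tag{15}
$$

Suppose the value reached is $a/2$. Then $\mu|\int u_i|\ge a/4$ for some $i\in\{1,2\}$. Divide the interval into $m=\lfloor1/(20\mu)\rfloor\ge1/(40\mu)$ equal cells. On some cell, $|\int u_i|\ge5a$.

Raise $\varrho_{ai}$ to 1 on that cell. Over the whole cell this would change $w^{(d)}$ by at least $4a$, so the altered $|w^{(d)}|$ reaches $2a$. Stop when it first does. Until then $|\xi^{(d)}|\le4a$, and (15) gives

$$
|\xi|\le4a(\tau/m)^d\le16(80d)^d\kappa s\Delta\mu^d .
$$

If $\Delta<c_2\Gamma$ with $c_2$ small, this is at most $\varepsilon s/(4\kappa)$, so (14) holds.

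In either case, some continuation doubles $|w^{(d)}|$. Repeating the construction gives an admissible attack under which the states are unbounded, a contradiction. ∎

The next theorem imposes no accuracy or level requirement. Its proof is harder, because the controller may drive an output through zero, where (14) hides nothing.

**Theorem 3.** Let $n\ge3$ and $f_{i,j}=0$. There are $C_3>0$, depending only on $n$, and an admissible initial state, such that no controller keeps the states bounded under all admissible attacks in either of the following cases:

1. $\varepsilon\ge C_3\mu^{n-1}$. This holds even if $\varrho_o\equiv1$ and the controller is centralized.
2. $\varepsilon=0$, $1-\kappa^{-1}\ge2C_3\mu^{n-1}$, and some agent's input depends on no measurement other than its own output.

*Proof:* See Appendix I.

**Remark 3.** Case 2 covers output-feedback schemes that exchange only reference states generated independently of the measurements. It does not conflict with [1], where $n=2$, both states are measured and the sensor weights have bounded derivatives.

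## IV. Illustrative Example

The following example is analytic. Consider two triple integrators with identical output weights and $\kappa=1.01$, and let $\mu$ be small.

Without exchanging measurements, neither agent can guarantee a bounded state (Theorem 3). By exchanging their corrupted outputs, they achieve any accuracy $\Delta>0$, and they could do so for any value of $\kappa$ (Theorem 1).

Now let the weights differ by a relative amount $\varepsilon$. The best accuracy is of order $\varepsilon/\mu^2$ while this ratio is small (Theorems 1 and 2). Once it exceeds $C_3$, boundedness cannot be guaranteed at all.

## V. Conclusion

For the MASs considered here, the ratio $\varepsilon/\mu^{n-1}$ determines the best consensus accuracy up to constants. For $n\ge3$, it also determines, up to constants, when boundedness can be guaranteed. A common output weight is a weakness of the attack, because agents can take turns serving as pilots. The optimal dependence on $\kappa$ and $N$, unknown attack bounds and randomized controllers are not addressed.

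## Appendix I

*Proof of Theorem 3:* We prove case 1 by attacking one agent, $y^{(n)}=\varrho_au$, while the data of the others stay fixed. Case 2 follows by placing the same factor $1+\delta$, with $|\delta|\le(1-\kappa^{-1})/2$, in $\varrho_o$. The resulting changes in other agents do not affect the chosen agent.

Suppose the states are bounded under every attack. All constants below depend only on $n$. Note that $d\ge2$.

*1) Scales.* None of the polynomials

$$
\pm(1+t)^d,\qquad \pm1\pm t^d,\qquad \pm t\pm t^d
$$

has a multiple zero in $[0,\infty)$. Let $\mathcal Q$ consist of the polynomials of degree $d$ with leading coefficient $\pm1$ that lie within $\rho$ of one of them. Fix $\rho\in(0,1/2)$ and $c>0$ so that $|q|+|\dot q|\ge4c$ on $[0,\infty)$ for every $q\in\mathcal Q$.

A state *has scale* $(X,\omega)$, with $X,\omega>0$, if its Taylor polynomial is $Xq(\omega t)$ for some $q\in\mathcal Q$. Such a state satisfies

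$$
\|J_1y\|\ge X\omega^{3/2}/2 .
$$

For $\omega\ge1$ this follows from the leading coefficient, and for $\omega<1$ from the two lowest coefficients.

Start from the state of $X_0(1+t)^d$, with $X_0>0$ small. It suffices to show that from any state with a scale, some attack reaches a state with a scale for which $X\omega^{3/2}$ is at least twice as large. Concatenating these attacks then contradicts boundedness.

By rescaling time and amplitude, assume the current time is 0 and $X=\omega=1$, with Taylor polynomial $q$. Call a state a *target* if it has a scale with $X\omega^{3/2}\ge2$.

*2) Quiet runs.* As $T\to\infty$, $T^{-d}q(T+Tt)\to\pm(1+t)^d$ uniformly over $\mathcal Q$. Free motion for a large fixed time $T$ thus reaches the scale $(T^d,1/T)$, and we may require $T^{d-3/2}\ge4$.

Call a run on $[0,t_e]\subset[0,T]$ *quiet* if $|y^{(d)}-q^{(d)}|\le\eta$ there. For a small fixed $\eta\le1$, every quiet run has these properties:

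- if $t_e=T$, its final state is a target;
- $|y|+|\dot y|\ge3c$ and $\|J_1y\|\le D$ for a constant $D$;
- $y$ has at most $d$ zeros, since $y^{(d)}\ne0$.

There is also $c'>0$ such that, on any $[a,b]\subset[0,t_e]$ with no interior zero,

$$
|y(t)|\ge c'\min\{t-a,\,b-t\}.\tag{A.1}
$$

This is clear when $|y(t)|\ge\min\{c,c^2/D\}$. Otherwise $|\dot y|\ge c$ within distance $c/D$ of $t$. In one direction, $y$ would then vanish within distance $|y(t)|/c$, unless an endpoint came first.

*3) Targets produced by a jump.* Consider states with $|y|+|\dot y|\ge2c$ and $|y^{(k)}|\le D+1$ for $k<d$. There are $A_1,A_2>D$ and $y_*\in(0,c/2)$ such that such a state is a target if either

$$
\begin{aligned}
&|y|\le2y_*\ \text{ and }\ \big||y^{(d)}|-A_1\big|\le1,\quad\text{or}\\
&|y|\ge y_*/2\ \text{ and }\ \big||y^{(d)}|-A_2\big|\le1.
\end{aligned}\tag{A.2}
$$

In the first case $|\dot y|\ge c$. Set $X\omega=|\dot y|$ and $X\omega^d=|y^{(d)}|/d!$. As $A_1\to\infty$, we have $\omega\to\infty$ and $X\omega^{3/2}\to\infty$, and the normalized coefficients of orders $2,\dots,d-1$ tend to zero. Fix $A_1$ large, and then take $y_*$ so small that $2y_*/X\le\rho$. The normalized polynomial is within $\rho$ of $\pm t\pm t^d$.

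In the second case, set $X=|y|$ and $X\omega^d=|y^{(d)}|/d!$. For large $A_2$, the normalized polynomial is within $\rho$ of $\pm1\pm t^d$, and $X\omega^{3/2}\ge2$.

Put

$$
A=2\max\{A_1,A_2\},\qquad m=\lfloor\eta/(8nA\mu)\rfloor .
$$

Since $C_3\mu^d\le\varepsilon\le1/2$, a large $C_3$ makes both $1/m$ and $m^{-d}/\varepsilon$ as small as we wish.

*4) A trial run.* Set $\delta=0$. From time 0, and afresh from each zero of $y$, use $\varrho_a=1/2$ until $\int|u|$ has accumulated $\eta/n$. Then use $\varrho_a=\mu$ until the next zero. Stop at the first time $t_e$ at which $t=T$ or $|y^{(d)}-q^{(d)}|=\eta$. The run is quiet, so there are finitely many switches. If $t_e=T$, we have reached a target.

Otherwise, the zeros split $[0,t_e]$ into at most $n$ intervals $[a,b]$. Each has a part $[a,a']$ with weight $1/2$, followed by a possibly trivial part $[a',b]$ with weight $\mu$. The first parts change $y^{(d)}$ by at most $\eta/2$ in total, so the second parts change it by at least $\eta/2$.

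With $L=b-a'$, divide each second part into $2m$ cells at the points

$$
a'+\tfrac L2(k/m)^2,\qquad b-\tfrac L2(k/m)^2,\qquad k=0,\dots,m.
$$

Some cell $[t_1,t_2]$ satisfies $|\int_{t_1}^{t_2}u|\ge\eta/(4mn\mu)\ge2A$. Fix this cell and its interval $[a,b]$.

Every cell has length at most $T/m$. If $t_2<b$, then for $t\in[t_1,t_2]$,

$$
(t-t_1)^2\le5Tm^{-2}\min\{t-a,\,b-t\}.\tag{A.3}
$$

To see this, write $\min\{t-a',b-t\}=Lr^2/2$. In the first half of $[a',b]$ we have $t-t_1\le Lr/m$. In the second half $r\ge1/m$, so $t-t_1\le3Lr/(2m)$.

*5) The replay.* Let $\ell=1$ if $|y(t_1)|\le y_*$, and $\ell=2$ otherwise. Let $t_3$ be the first time after $t_1$ at which

$$
\Big|y^{(d)}(t)+(1-\mu)\int_{t_1}^tu\Big|=A_\ell .
$$

Since $A\ge A_\ell+D$, we have $t_3\in(t_1,t_2]$. Raising $\varrho_a$ to 1 on $[t_1,t_3]$ adds to $y$ a function $\xi_0$. It vanishes before $t_1$, and on $[t_1,t_2]$ it satisfies

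$$
|\xi_0^{(k)}(t)|\le A\,(t-t_1)^{d-k}/(d-k)!,\qquad k=0,\dots,d.
$$

*Case $t_2<b$.* Put $\xi=\xi_0$. By (A.3), on $[a,t_2]$,

$$
|\xi(t)|\le Cm^{-d}\min\{t-a,\,b-t\}.\tag{A.4}
$$

*Case $t_2=b$.* The point $b$ may be a zero of $y$, so the perturbation must be arranged to vanish there. Let $\zeta$ have zero data at $a$ and satisfy $\zeta^{(n)}=|u|\mathbf 1_{[a,a']}$. Then $\zeta(b)\ge(\eta/n)L^d/d!$. The last cell has length $L/(2m^2)$, so

$$
\chi=-\xi_0(b)/\zeta(b)\quad\text{satisfies}\quad|\chi|\le Cm^{-2d}.
$$

On $[a,a']$, replace the weight $1/2$ by $1/2+\chi\operatorname{sign}u$, which is admissible for large $m$. The total perturbation $\xi=\xi_0+\chi\zeta$ vanishes at $a$ and at $b$. Because $d\ge2$,

$$
|\dot\xi|\le Cm^{-2(d-1)}\le Cm^{-d}.
$$

Thus (A.4) holds in this case too.

In both cases, (A.1) and (A.4) give $|\xi|\le(C/c')m^{-d}|y|$ on $[0,t_3]$. For large $C_3$ this is (14), so $y+\xi$ is a closed-loop run up to $t_3$.

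As $m\to\infty$, the derivatives of $\xi$ of order below $d$ tend to zero uniformly. So do $\xi^{(d)}-\xi_0^{(d)}$ and $y(t_3)-y(t_1)$. For large $m$, the altered state at $t_3$ therefore meets the conditions of part 3, including (A.2). It is a target, which completes the proof. ∎
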